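\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Complexity of the parallel hybrid cutting algorithm]{The complexity of the parallel hybrid cutting algorithm on linear inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to the base of an exponential factor, the worst-case complexity of the parallel hybrid extragradient-cutting algorithm on consistent systems of $N$ linear inequalities. If the cutting parameters lie in $[\gamma,1/2]$ with $\gamma>0$, then only $O(2^N\log(1/\eps))$ iterates have relative residual above $\eps\le 1/2$. The constant depends on $\gamma$ alone, and no condition number is involved. Conversely, for $N\ge9$ and $\eps\le C(\gamma)^{-N}$ we construct a system that requires $\Omega(2^{N/4}\log(1/\eps))$ iterations. This holds for every choice of the parameters, even an adaptive one, in which the cuts of one iteration share the same parameter. The logarithmic dependence on $\eps$ is lost for the cyclic algorithm and for the parallel algorithm with exact cuts: they can need $\Omega(\eps^{-2})$ iterations on two and three half-planes, respectively.\\
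\textbf{Keywords:} Hybrid method, parallel algorithm, cyclic algorithm, linear inequalities, exponential lower bound.\\
\textbf{MSC(2010):} Primary: 90C33; Secondary: 90C60, 65K10.
\end{abstract}
\maketitle

\section{\bf Introduction}
Let $K_1,\ldots,K_N$ be closed convex sets in a real Hilbert space $H$, and let $f_1,\ldots,f_N:H\times H\to\mathbb R$. A common solution of the associated equilibrium problems is a point $x^*\in\bigcap_iK_i$ with
\begin{equation}\label{csep}
f_i(x^*,y)\ge0\qquad(y\in K_i,\ i=1,\ldots,N).
\end{equation}
We write $F$ for the set of these points and assume that $F\ne\emptyset$. Extending a method of Censor, Gibali, Reich and Sabach \cite{CGRS} for variational inequalities, Hieu \cite{Hieu} introduced the parallel hybrid extragradient-cutting algorithm
\begin{equation}\label{hieu}
\left\{\begin{array}{l}
y_n^i=\arg\min\{\lambda_n^if_i(x_n,y)+\frac12\|x_n-y\|^2:y\in K_i\},\\[2pt]
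z_n^i=\arg\min\{\lambda_n^if_i(y_n^i,y)+\frac12\|x_n-y\|^2:y\in K_i\},\\[2pt]
H_n^i=\{z:\langle x_n-z_n^i,z-x_n-\gamma_n^i(z_n^i-x_n)\rangle\le0\},\\[2pt]
W_n=\{z:\langle x_n-x_0,z-x_n\rangle\ge0\},\\[2pt]
x_{n+1}=P_{H_n^1\cap\cdots\cap H_n^N\cap W_n}x_0.
\end{array}\right.
\end{equation}
The cutting parameters $\gamma_n^i$ lie in $[\gamma,1/2]$ for a fixed $\gamma>0$. He also proposed a cyclic algorithm, whose $n$th step uses only $W_n$ and the cut with index $i=(n\bmod N)+1$. Under pseudomonotonicity, continuity and convexity assumptions, both algorithms converge strongly to $x^\dagger=P_Fx_0$. No rate is given in \cite{Hieu}.

We ask how far this conclusion can be strengthened in the most basic case of \eqref{csep}, where $f_i=0$ and every $K_i$ is a half-space. Put
\[
D=\|x_0-x^\dagger\|,\qquad r(x)=\max_i\dist(x,K_i).
\]
We count the iterations needed to reach $r(x_n)\le\eps D$. This case is very favourable to \eqref{hieu}, because each iteration may solve a quadratic program as large as the problem itself. A lower bound for it applies to every class of equilibrium problems that contains it.

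Algorithms of this kind go back to Haugazeau \cite{Haug}, whose cuts are exact, that is, have parameter $1$. General convergence theories are given in \cite{BC,Comb} and, for random activation, in \cite{Mad}. The closest quantitative work known to us is due to Pang \cite{Pang}. Under a linear metric inequality he proved the rate $O(1/n)$ for the objective values of Haugazeau's method, with a constant depending on the modulus in that inequality, and he showed that this order occurs. The rates in \cite{BGBS}, for Halpern iterations that project onto intersections of supporting half-spaces, also rest on error bounds. An exponential lower bound for a different nearest point method, Wolfe's algorithm with a particular rule for inserting one point at a time, was found by De Loera, Haddock and Rademacher \cite{DHR}.

For systems of $N$ linear inequalities we prove the following.
\begin{itemize}
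\item At most $2^N\lceil2\gamma^{-2}\log(1/\eps)\rceil$ iterates of \eqref{hieu} satisfy $r(x_n)>\eps D$, whatever the dimension and the angles between the constraints (Theorem \ref{upper}).
\item An exponential factor is unavoidable, and it multiplies the logarithm. For $N\ge9$ and $\eps\le C(\gamma)^{-N}$, a single system forces $\frac1{240}2^{N/4}\log_2(1/\eps)$ iterations for all parameter sequences of the form $\gamma_n^i=\gamma_n\in[\gamma,1/2]$ (Theorem \ref{lower}). This is our main result.
\item The upper bound needs both the parallel step and the restriction $\gamma_n^i<1$. If either is given up, $\Omega(\eps^{-2})$ iterations can be necessary with $N\le3$ (Theorem \ref{planar}).
\end{itemize}
Our hard system is a binary counter in the tradition of Klee and Minty \cite{KM}. The difficulty is that \eqref{hieu} has no pivot rule to mislead, since it treats all violated constraints at once. We hold back the higher digits by delays which the lower digits keep resetting. This idea is borrowed from the deceleration lanes in the lower bounds of Friedmann \cite{Fri} and Fearnley \cite{Fea} for strategy and policy iteration. Here each delay is produced by two half-spaces and relies on the cuts being inexact.

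Section \ref{pre} fixes the notation and recalls two standard facts. Section \ref{main} contains the upper bound, the construction and the planar examples, in this order.

\section{\bf Preliminaries}\label{pre}
Let $K_i=\{x:g_i(x)\le0\}$, where $g_i$ is a nonconstant continuous affine function. We assume that $F=\bigcap_iK_i$ is nonempty and that $D>0$. If $f_i=0$, then $z_n^i=P_{K_i}x_n$ in \eqref{hieu}, and therefore
\begin{equation}\label{cut}
H_n^i=\begin{cases}\{z:g_i(z)\le(1-\gamma_n^i)g_i(x_n)\}&\text{if }g_i(x_n)>0,\\ H&\text{otherwise.}\end{cases}
\end{equation}
Thus only violated constraints produce cuts. We use the Karush--Kuhn--Tucker conditions in the following form.

\begin{lemma}\label{kkt}
Let $Q$ be defined by finitely many continuous affine inequalities $\varphi_i\le0$, and let $z\in Q$. Then $z=P_Qx_0$ if and only if $z-x_0+\sum_i\mu_i\nabla\varphi_i=0$ for some $\mu_i\ge0$ with $\mu_i\varphi_i(z)=0$.
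\end{lemma}

Throughout, $R_n=\|x_n-x_0\|^2$. The next lemma is common to all hybrid methods; see \cite{BC,Hieu}.

\begin{lemma}\label{basic}
Let $x_{n+1}=P_{H_n\cap W_n}x_0$, where each $H_n\supset F$ is closed and convex. Then $F\subset W_n$, $x_n=P_{W_n}x_0$, and
\begin{equation}\label{pyth}
\|z-x_n\|^2\le\|z-x_0\|^2-R_n\qquad(z\in W_n).
\end{equation}
In particular, $R_n\le D^2$, $\|x_n-x^\dagger\|\le D$ and $\|x_{n+1}-x_n\|^2\le R_{n+1}-R_n$.
\end{lemma}
\begin{proof}
We have $W_0=H$, and the variational characterization of the projection gives $H_n\cap W_n\subset W_{n+1}$. Hence $F\subset W_n$ by induction. Expanding $\|(z-x_n)+(x_n-x_0)\|^2$ gives \eqref{pyth}, and the other statements follow from it.
\end{proof}

\section{\bf Main results}\label{main}
By \eqref{cut}, the method \eqref{hieu} takes the following form. We allow a wider range of parameters than \cite{Hieu}.

\begin{algorithm}\label{alg}(The parallel hybrid cutting algorithm for linear inequalities)\\
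\textbf{Initialize.} Choose $x_0\in H$ and $\gamma\in(0,1)$, and set $n=0$.\\
\textbf{Step 1.} Find $V_n=\{i:g_i(x_n)>0\}$ and choose $\gamma_n^i\in[\gamma,1]$.\\
\textbf{Step 2.} Form $H_n=\{z:g_i(z)\le(1-\gamma_n^i)g_i(x_n)\text{ for all }i\in V_n\}$.\\
\textbf{Step 3.} Compute $x_{n+1}=P_{H_n\cap W_n}x_0$, increase $n$ by one and return to Step 1.
\end{algorithm}

If a cut with parameter less than $1$ is tight at $x_{n+1}$, its constraint is still violated and so takes part in the next iteration. This makes $W_n$ redundant.

\begin{lemma}\label{redundant}
Assume that all $\gamma_n^i<1$, and put $Q_n=\{z:g_i(z)\le g_i(x_n)\text{ for all }i\in V_n\}$. Then $H_n\subset Q_n\subset W_n$, and hence $x_{n+1}=P_{H_n}x_0$, for all $n$.
\end{lemma}
\begin{proof}
The first inclusion is clear, and the second holds for $n=0$. If it holds for $n$, then $x_{n+1}=P_{H_n}x_0$. By Lemma \ref{kkt}, $x_0-x_{n+1}=\sum_{i\in V_n}\mu_i\nabla g_i$ with $\mu_i\ge0$, where $\mu_i>0$ implies $g_i(x_{n+1})=(1-\gamma_n^i)g_i(x_n)>0$, and so $i\in V_{n+1}$. For $z\in Q_{n+1}$ we obtain
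\[
\langle x_0-x_{n+1},z-x_{n+1}\rangle=\sum_i\mu_i\bigl(g_i(z)-g_i(x_{n+1})\bigr)\le0.\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Assume that $\gamma\le\gamma_n^i<1$ in Algorithm \ref{alg}.
\begin{itemize}
\item[(i)] For $0<\eps<1$, the number of indices $n$ with $r(x_n)>\eps D$ is at most $2^N\lceil2\gamma^{-2}\log(1/\eps)\rceil$.
\item[(ii)] If $\gamma_n^i=\gamma$ for all $n$ and $i$, then $\|x_{n+1}-x^\dagger\|\le(1-\gamma)\|x_n-x^\dagger\|$ for all sufficiently large $n$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $S\subset\{1,\ldots,N\}$ put $K_S=\bigcap_{i\in S}K_i$ and $\Phi(S)=\dist(x_0,K_S)^2\le D^2$. Suppose that $V_n=S$. Then $K_S\subset Q_n\subset W_n$, so \eqref{pyth} with $z=P_{K_S}x_0$ gives
\begin{equation}\label{gap}
r(x_n)^2\le\Phi(S)-R_n.
\end{equation}
Since $x_{n+1}\in H_n$, the point $z=x_n+\gamma^{-1}(x_{n+1}-x_n)$ belongs to $K_S$, and hence to $W_n$. Therefore
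\begin{align*}
R_{n+1}-R_n&=2\gamma\langle x_n-x_0,z-x_n\rangle+\gamma^2\|z-x_n\|^2\\
&\ge\gamma^2(\|z-x_0\|^2-R_n)\ge\gamma^2(\Phi(S)-R_n).
\end{align*}
Thus $\Phi(S)-R_n$ never increases, and it is multiplied by at most $1-\gamma^2$ whenever $V_n=S$. At the $(k+1)$st occurrence of $S$, \eqref{gap} yields $r(x_n)^2\le e^{-\gamma^2k}D^2$. So $r(x_n)>\eps D$ requires $k<2\gamma^{-2}\log(1/\eps)$. Summing over $S$ proves (i).

(ii) The vectors $x_n-x_0$ have norm at most $D$ and lie in the span of the $\nabla g_i$. As $r(x_n)\to0$, we get $x_n\to x^\dagger$. Hence, for large $n$, $g_i(x^\dagger)=0$ for all $i\in V_n$. Moreover $\Phi(V_n)\ge R_n\to D^2$ and $\Phi$ takes finitely many values. So, for large $n$, the projection $P$ onto $K_{V_n}$ satisfies $Px_0=x^\dagger$. With $b=(1-\gamma)(x_n-x^\dagger)$ we then have $H_n=K_{V_n}+b$ and
\[
x_{n+1}-x^\dagger=b+P(x_0-b)-Px_0=(I-P)x_0-(I-P)(x_0-b).
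\]
The claim follows because $I-P$ is nonexpansive.
\end{proof}

The bound carries over to a class of nonlinear variational inequalities.

\begin{corollary}
Let $S_1,\ldots,S_N$ be closed half-spaces with a common point and with outer unit normals $e_i$. Let $\phi_i:H\to\mathbb R$ be $L$-Lipschitz, vanish on $S_i$ and satisfy $\phi_i\ge\tau\dist(\cdot,S_i)$, where $\tau>0$. Apply \eqref{hieu} with $K_i=H$, $f_i(x,y)=\phi_i(x)\langle e_i,y-x\rangle$ and $0<\lambda\le\lambda_n^i\le\bar\lambda<1/L$. Then Theorem \ref{upper}(i) holds for $r(x)=\max_i\dist(x,S_i)$, with $\gamma\lambda\tau(1-\bar\lambda L)$ in place of $\gamma$.
\end{corollary}
\begin{proof}
The $i$th solution set is $S_i$. Let $d=\dist(x_n,S_i)$. The point $y_n^i=x_n-\lambda_n^i\phi_i(x_n)e_i$ has distance between $(1-\bar\lambda L)d$ and $d$ from $S_i$. Hence $x_n-z_n^i=\lambda_n^i\phi_i(y_n^i)e_i$ has length between $\lambda\tau(1-\bar\lambda L)d$ and $d$. So $\{x_n\}$ is a run of Algorithm \ref{alg} on the sets $S_i$, with parameters in $[\gamma\lambda\tau(1-\bar\lambda L),1/2]$.
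\end{proof}

We turn to the lower bound. Fix $\gamma\in(0,1/2]$, and suppose that $\gamma_n^i=\gamma_n\in[\gamma,1/2]$. Write $q_n=1-\gamma_n$. The following constants depend only on $\gamma$:
\[
\kappa=\lceil1/\gamma\rceil\ge2,\qquad\Gamma=9\kappa^2,\qquad\omega=1+\lceil\log_2(4\Gamma)\rceil,\qquad\delta=2^{1-\omega}\le\frac1{4\Gamma}.
\]
The system depends on an integer $m\ge2$ and a real number $\ell\ge4\omega$. Put
\begin{gather*}
h_1=\ell,\qquad h_2=2\ell,\qquad h_j=3\ell+2\omega j\quad(j\ge3),\qquad B_j=2^{h_j},\\
B=2^{3\ell+2\omega m},\qquad E=9m\Gamma^2B^2,\qquad w_j=(4\kappa)^{j+1}E\quad(j\ge-1),\\
a_0=1-\frac1\kappa,\quad a_1=a_0+\frac{2\kappa+1}{4\kappa^3},\quad a_j=a_1+\frac{(j-1)(1-a_1)}{2m}\quad(1<j<m).
\end{gather*}
Note that $h_{j+1}-h_j\ge2\omega$ and $0<a_0<\cdots<a_{m-1}\le(1+a_1)/2<1$.

A \emph{pair} is an index $p=(j,\sigma)\in\{1,\ldots,m\}\times\{\pm1\}$, and $j$ is its \emph{level}. We work in the Euclidean space $\mathbb R^{3m+1}$ with coordinates $s$, $v_0,\ldots,v_{m-1}$ and $(\xi_p)_p$, and we start at $x_0=0$. Define
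\[
u_j=a_j+v_j-w_js\quad(0\le j<m),\qquad u_m=2s-1.
\]
The map $(s,v)\mapsto u=(u_0,\ldots,u_m)$ is an affine bijection. Put $G_{j,\sigma}=\sigma u_j-u_{j-1}$, and define the \emph{clocks}
\[
\chi_1=2-2\kappa(1-u_0),\qquad \chi_2=\cdots=\chi_m=4\kappa-(2\kappa+1)(1-u_0)-4\kappa^2(1-u_1).
\]
We regard $G_p$ and $\chi_j$ as functions of $u$ or of $x$, as convenient. On the cube $[-1,1]^{m+1}$ we have $|G_p|\le2$ and $|\chi_j|\le\Gamma$. The system consists of the $4m+1$ inequalities
\begin{equation}\label{system}
g_0=1-s\le0,\qquad g_p^\pm=G_p\pm(B_j\chi_j-\xi_p)\le0\quad(p=(j,\sigma)).
\end{equation}
It is satisfied by the point with $u=(1,\ldots,1)$ and $\xi_p=B_j\chi_j(u)$.

A pair $p$ is \emph{closed at time $n$} if both $g_p^+(x_n)$ and $g_p^-(x_n)$ are positive, and \emph{open} otherwise. Since $g_p^++g_p^-=2G_p$, the two cuts of a closed pair restrict $u$. An open pair has at most one cut, and this can be met by moving $\xi_p$. The plan is that its one positive violation decays geometrically from a value of order $B_j$, so that the pair closes only after a delay, which starts afresh when $\chi_j$ changes sign.

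At time $0$ we have $u=(a_0,\ldots,a_{m-1},-1)$, and all clocks vanish by the choice of $a_0$ and $a_1$. Hence $g_p^\pm(x_0)=G_p(x_0)$, which gives
\begin{equation}\label{start}
\begin{array}{l}
\text{the pairs $(1,1),\ldots,(m-1,1),(m,-1)$ are closed at time $0$,}\\
\text{and $g_p^\pm(x_0)<0$ for all other pairs $p$.}
\end{array}
\end{equation}

\begin{lemma}\label{step}
For every $n$, we have $u(x_n)\in[-1,1]^{m+1}$ and $s(x_n)<1$, and each level has a closed pair at time $n$. Define the \emph{target} $U\in\{\pm1\}^{m+1}$ at time $n$ by
\[
U_m=1,\qquad U_{j-1}=\max\{\sigma U_j:(j,\sigma)\text{ is closed at time }n\}.
\]
Then the following statements hold.
\begin{itemize}
\item[(i)] $u(x_{n+1})=q_nu(x_n)+\gamma_nU$.
\item[(ii)] If $p$ is closed at time $n$ and $G_p(U)=0$, then $p$ is closed at time $n+1$.
\item[(iii)] Let $p$ have level $j$, let $|\chi_j(x_{n+1})|\ge1$, and let $\varsigma$ be the sign of $\chi_j(x_{n+1})$. Then, for some $Z\in[B_j/2,2\Gamma B_j]$,
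\[
g_p^\varsigma(x_{n+1})=\begin{cases}Z&\text{if }g_p^\varsigma(x_n)\le0,\\ \min\{Z,q_ng_p^\varsigma(x_n)\}&\text{otherwise.}\end{cases}
\]
In particular, $g_p^\varsigma(x_{n+1})>0$.
\end{itemize}
\end{lemma}
\begin{proof}
The first sentence holds for $n=0$, and (i) and (ii) carry it from $n$ to $n+1$. So we assume it for $n$ and prove (i)--(iii). We describe a point $x'\in H_n$ and show that $x'=P_{H_n}0$, which is $x_{n+1}$ by Lemma \ref{redundant}. Primes denote values at $x'$.

Let $u'=q_nu(x_n)+\gamma_nU$. Then $s'=q_ns(x_n)+\gamma_n\in[1/\kappa,1)$, and the cut of $g_0$ is tight. With $u'$ fixed, the cuts of $g_p^+$ and $g_p^-$, when present, read
\[
\xi_p\ge B_j\chi_j'+G_p'-q_ng_p^+(x_n),\qquad \xi_p\le B_j\chi_j'-G_p'+q_ng_p^-(x_n).
\]
If $p$ is closed, the upper bound exceeds the lower one by $2q_nG_p(x_n)-2G_p'=-2\gamma_nG_p(U)\ge0$. So for every $p$ we can let $\xi_p'$ be the number of least modulus that satisfies the cuts of $p$. If $\xi_p'>0$, the cut of $g_p^+$ is present and tight. If $\xi_p'<0$, the same is true of $g_p^-$. In either case
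\[
|\xi_p'|\le B_j|\chi_j'|+|G_p'|\le2\Gamma B.
\]
For each $j$, let $(j,\sigma_j)$ be the closed pair with $G_{j,\sigma_j}(U)=0$. Both of its cuts are tight.

We now find multipliers. Give the cuts of $g_p^\pm$ the multipliers $\max\{\pm\xi_p',0\}$, and add $\nu_j/2$ to both when $p=(j,\sigma_j)$. Give the cut of $g_0$ the multiplier $\mu$. Up to a constant, the Lagrangian is
\[
\tfrac12\|x\|^2+\mu(1-s)+\sum_{j=1}^m\nu_jG_{j,\sigma_j}+\sum_{p=(j,\sigma)}\bigl(|\xi_p'|G_p+\xi_p'(B_j\chi_j-\xi_p)\bigr).
\]
It is stationary in each $\xi_p$ at $x'$. Let $\theta_i$ be the derivative of the last sum with respect to $u_i$. Then $|\theta_i|\le2m\cdot2\Gamma B(1+\Gamma B)\le E-2$. With the convention $\sigma_0\nu_0=0$, stationarity in $v_j$ means
\[
\nu_{j+1}=\sigma_j\nu_j+v_j'+\theta_j\qquad(0\le j<m),
\]
and we use this to define $\nu_1,\ldots,\nu_m$. Since $v_j'=s'w_j+u_j'-a_j$, we have
\[
4w_{j-1}-E\le v_j'+\theta_j\le w_j+E.
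\]
As $E\le w_{j-1}\le w_j/8$, induction gives $0\le\nu_{j+1}\le2w_j$. Stationarity in $s$ now means
\[
\mu=s'+\sum_{j<m}w_jv_j'+2(\sigma_m\nu_m+\theta_m).
\]
Here $v_j'\ge4E-2\ge6$ and $2|\sigma_m\nu_m+\theta_m|\le6w_{m-1}$, so $\mu\ge0$. By Lemma \ref{kkt}, $x_{n+1}=x'$.

This proves (i). Statement (ii) holds because a tight cut leaves its constraint violated. For (iii), put $Z=G_p'+B_j|\chi_j'|\in[B_j/2,2\Gamma B_j]$. At $u=u'$ and $\xi_p=0$ we have $g_p^\varsigma=Z$ and $g_p^{-\varsigma}<0$. So $\xi_p'=0$, unless the cut of $g_p^\varsigma$ is present and fails at $\xi_p=0$. In that case this cut is tight at $x'$.
\end{proof}

For $0\le k<2^m$ define $U^k\in\{\pm1\}^{m+1}$ by $U_m^k=1$ and $k=\sum_{i<m}2^i(1+U_i^k)/2$. The next lemma says that the targets count in binary.

\begin{lemma}\label{count}
There are times $0=n_0<n_1<\cdots<n_{2^m-1}$ such that, for $0\le k\le2^m-2$, we have $n_{k+1}-n_k\ge\ell/2$ and the target is $U^k$ whenever $n_k\le n<n_{k+1}$.
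\end{lemma}
\begin{proof}
Call the pair $(j,U_{j-1}^kU_j^k)$ \emph{current for $k$}, and call the other pair of level $j$ \emph{spare for $k$}. At $U^k$, the function $G_p$ equals $0$ for the current pair and $-2U_{j-1}^k$ for the spare pair. Call level $j$ \emph{pending for $k$} if $U_{j-1}^k=-1$, and let $j_k$ be the lowest pending level. Passing from $k$ to $k+1$ changes the signs of the coordinates $0,\ldots,j_k-1$. It therefore exchanges the current and spare pairs at level $j_k$ and at no other level.

Put $t_n=-\sum_{i<n}\log_2q_i$, so that $0<t_{n+1}-t_n\le1$ and $t_n\to\infty$. Once $n_0,\ldots,n_k$ are known, we give each level $j$ pending for $k$ the \emph{deadline}
\[
d_j^k=t_{n_e}+h_j,\qquad e=e(j,k)=\begin{cases}k&\text{if $j=1$ or $k\equiv3\pmod4$,}\\ 4\lfloor k/4\rfloor&\text{otherwise.}\end{cases}
\]
We construct the times inductively so that, for $k\ge1$,
\begin{itemize}
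\item[(a)] $\|u(x_{n_k})-U^{k-1}\|_\infty\le\delta$;
\item[(b)] the closed pairs at time $n_k$ are those current for $k-1$ or for $k$;
\item[(c)] $|t_{n_k}-d_{j_{k-1}}^{k-1}|\le\omega$.
\end{itemize}
By \eqref{start}, the closed pairs at time $n_0=0$ are those current for $0$. Let $0\le k\le2^m-2$, and suppose that $n_0,\ldots,n_k$ have been constructed. Let $n_{k+1}\le\infty$ be the first time after $n_k$ at which a pair spare for $k$ is closed.

\emph{Step 1: the motion of $u$.} The target at time $n_k$ is $U^k$. This is clear for $k=0$. For $k\ge1$ it follows from (b), because at level $j=j_{k-1}$ both pairs are closed and the maximum is $1=U_{j-1}^k$. By Lemma \ref{step}(ii), the current pairs stay closed and the target remains $U^k$ for $n_k\le n<n_{k+1}$. Thus
\begin{equation}\label{motion}
u(x_n)=\pi u(x_{n_k})+(1-\pi)U^k,\qquad\pi=2^{t_{n_k}-t_n}\qquad(n_k\le n\le n_{k+1}).
\end{equation}
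Here $\pi\le1-1/\kappa$ when $n>n_k$. Also, $\|u(x_n)-U^k\|_\infty\le\delta$ when $t_n-t_{n_k}\ge\omega$.

\emph{Step 2: the clocks.} Their values at $U^k$ are as follows.
\[
\begin{array}{c|cccc}
k\bmod4&0&1&2&3\\ \hline
\chi_1&2-4\kappa&2&2-4\kappa&2\\
\chi_2&-2-8\kappa^2&4\kappa-8\kappa^2&-2&4\kappa
\end{array}
\]
We claim that, for $n_k<n\le n_{k+1}$,
\begin{equation}\label{signs}
\chi_1(x_n)\le-1\ \text{ if $k$ is even},\qquad
\begin{cases}\chi_2(x_n)\ge1&\text{if }k\equiv3\pmod4,\\ \chi_2(x_n)\le-1&\text{otherwise.}\end{cases}
\end{equation}
For $k=0$ this follows from \eqref{motion}, since the clocks vanish at $x_0$. For $k\ge1$, the table and $1-\pi\ge1/\kappa$ show that these inequalities hold with $\pm2$ in place of $\pm1$ at the point $\pi U^{k-1}+(1-\pi)U^k$. By (a), replacing this point by $u(x_n)$ changes a clock by at most $(4\kappa^2+2\kappa+1)\delta<1$.

\emph{Step 3: levels that are not pending.} Let $p$ be the spare pair of such a level $j$. Then $k\ge1$, $j\ge j_{k-1}$ and $G_p(U^k)=-2$. Moreover, $G_p(U^{k-1})$ is $0$ if $j=j_{k-1}$ and $-2$ otherwise. By (a) and \eqref{motion},
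\[
G_p(x_n)\le2\delta-2/\kappa<0\qquad(n_k<n\le n_{k+1}).
\]
So $p$ is open at these times.

\emph{Step 4: pending levels.} Let $p$ be the spare pair of a pending level $j$, and let $e=e(j,k)$. Then $j$ is pending and $p$ is spare for $e$ as well. By \eqref{signs}, applied to $e,\ldots,k$, the clock $\chi_j(x_n)$ has modulus at least $1$ and a fixed sign $\varsigma$ for $n_e<n\le n_{k+1}$.

We check that $g_p^\varsigma(x_{n_e})\le0$. For $e=0$ this is part of \eqref{start}. For $e>0$, (a) and the table show that $\chi_j(x_{n_e})$ has modulus at least $1$ and sign $-\varsigma$. Hence $g_p^{-\varsigma}(x_{n_e})>0$ by Lemma \ref{step}(iii). By (b), the only pair that is spare for $e$ and closed at time $n_e$ has level $j_{e-1}$, which is not pending for $e$. So $p$ is open at time $n_e$, and $g_p^\varsigma(x_{n_e})\le0$.

Repeated use of Lemma \ref{step}(iii), together with $q_{n_e}\ge1/2$, now gives
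\[
\tfrac12\,2^{d_j^k-t_n}\le g_p^\varsigma(x_n)\le4\Gamma\,2^{d_j^k-t_n}\qquad(n_e<n\le n_{k+1}).
\]
Recall that $g_p^{-\varsigma}=2G_p-g_p^\varsigma$ and $G_p(x_n)\le2$. For these $n$ we conclude that
\begin{equation}\label{timer}
\begin{array}{l}
\text{$p$ is open if $t_n\le d_j^k-3$,}\\
\text{$p$ is closed if $t_n\ge d_j^k+\omega-1$ and $G_p(x_n)\ge1$.}
\end{array}
\end{equation}

\emph{Step 5: the lowest pending level closes first.} Write $d=d_{j_k}^k$. We claim that
\begin{equation}\label{order}
d\ge t_{n_k}+\ell-\omega,\qquad d_j^k\ge d+2\omega\quad\text{for every pending }j>j_k.
\end{equation}
If $k\equiv0$ or $3\pmod4$, all deadlines have the form $t_{n_k}+h_j$, and \eqref{order} is clear. Otherwise put $t^*=t_{n_{4\lfloor k/4\rfloor}}$. If $k\equiv1$, all deadlines have the form $t^*+h_j$, we have $d=t^*+2\ell$, and (c) gives $t_{n_k}\le t^*+\ell+\omega$. If $k\equiv2$, then (c) gives $d=t_{n_k}+\ell\le t^*+3\ell+\omega$, while the other pending levels have $j\ge3$ and $d_j^k\ge t^*+3\ell+6\omega$. This proves \eqref{order}.

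Let $n^*$ be the first time with $t_{n^*}\ge d+\omega-1$. Then $t_{n_k}+\omega\le t_{n^*}<d+\omega$. If $n_{k+1}\ge n^*$, the spare pair $p$ of level $j_k$ has $G_p(x_{n^*})\ge2-2\delta$ by Step 1, and it is closed at time $n^*$ by \eqref{timer}. Hence $n_{k+1}\le n^*$. By Step 3, \eqref{timer} and \eqref{order}, all other spare pairs are open at time $n_{k+1}$. So $p$ is closed at that time, which gives (b) for $k+1$. By \eqref{timer}, $d-3<t_{n_{k+1}}<d+\omega$, which gives (c). Finally,
\[
n_{k+1}-n_k\ge t_{n_{k+1}}-t_{n_k}\ge\ell-\omega-3\ge\ell/2\ge\omega,
\]
and Step 1 gives (a).
\end{proof}

\begin{theorem}\label{lower}
For each $\gamma\in(0,1/2]$ there is $C>1$ with the following property. For every $N\ge9$ and $0<\eps\le C^{-N}$ there is a consistent system of $N$ linear inequalities in $\mathbb R^N$ on which Algorithm \ref{alg}, started at $x_0=0$ with any parameters $\gamma_n^i=\gamma_n\in[\gamma,1/2]$, satisfies
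\[
r(x_n)>\eps D\qquad\text{for all }\ n\le\frac{2^{N/4}}{240}\log_2\frac1\eps.
\]
\end{theorem}
\begin{proof}
Use \eqref{system} with $m=\lfloor(N-1)/4\rfloor$. Repeating a constraint and adding unused coordinates do not affect the iterates.

For $k<2^{m-1}$ we have $U_{m-1}^k=-1$. By Lemmas \ref{step} and \ref{count},
\begin{equation}\label{stuck}
u_{m-1}(x_n)\le a_{m-1}\le\frac{1+a_1}2\qquad(n\le2^{m-2}\ell).
\end{equation}
On the other hand,
\begin{equation}\label{identity}
1-u_{m-1}=2g_0+\tfrac12\bigl(g_{m,1}^++g_{m,1}^-\bigr).
\end{equation}
So at each of these times some constraint function is at least $(1-a_1)/6$.

The feasible point given after \eqref{system} has all coordinates of modulus at most $2w_{m-1}$. Every partial derivative of a constraint function $g$ has modulus at most $8\Gamma Bw_{m-1}$. Hence $D\|\nabla g\|\le16(3m+1)\Gamma Bw_{m-1}^2$. Inserting the values of $B$ and $w_{m-1}$, we find $C_1>1$, depending only on $\gamma$, such that
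\[
r(x_n)>C_1^{-m}\,2^{-15\ell}D\qquad(n\le2^{m-2}\ell).
\]
Take $C=\max\{C_1,2^{120\omega}\}$ and $\ell=\frac1{30}\log_2(1/\eps)$. Then $\ell\ge4\omega$, $2^{-15\ell}=\sqrt\eps$ and $C_1^{-m}\ge\sqrt\eps$. Since $m\ge N/4-1$, we have $2^{m-2}\ell\ge2^{N/4}\log_2(1/\eps)/240$.
\end{proof}

The system does not depend on the sequence $\{\gamma_n\}$, so Theorem \ref{lower} covers adaptive and random choices of that sequence. With one more inequality, the distance to the solution hardly decreases for exponentially many steps, although the data are short.

\begin{corollary}
Fix $\gamma\in(0,1/2]$. For every $m\ge2$ there is a consistent system of $4m+2$ inequalities in $3m+2$ variables, with integer coefficients of $O(m)$ bits, on which Algorithm \ref{alg} with $x_0=0$ and any $\gamma_n^i=\gamma_n\in[\gamma,1/2]$ satisfies
\[
\|x_n-x^\dagger\|\ge(1-2^{-m})\|x_0-x^\dagger\|>0\qquad(n\le2^m).
\]
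\end{corollary}
\begin{proof}
Take $\ell=4\omega$ in \eqref{system}, and let $D_0\le2^{O(m)}$ be the value of $D$ for that system. Add a variable $y$ and the inequality $M(u_{m-1}-a_{m-1})\le y$, where $M=\lceil2^{m+1}D_0/(1-a_1)\rceil$. The new system is consistent. By \eqref{stuck} and induction, the new inequality produces no cut for $n\le2^m$. So these iterates are the old ones with $y=0$, and they have norm at most $D_0$. By \eqref{identity}, every feasible point has $u_{m-1}\ge1$, and hence $y\ge2^mD_0$. This proves the estimate. Multiplying all inequalities by $8m\kappa^3$ makes the coefficients integers of modulus at most $2^{O(m)}$.
\end{proof}

\begin{remark}
The exponential factor arises because a constraint loses its cut as soon as it is satisfied. Suppose that we change \eqref{cut} by setting $H_n^i=H_{n-1}^i$ when $x_n\in K_i$, with $H_{-1}^i=H$. Each projection still involves at most $N+1$ half-spaces. At the $(k+1)$st violation of $K_i$ we now have $\dist(x_n,K_i)\le(1-\gamma)^kD$, by Lemma \ref{basic} and induction. Hence at most $N\lceil\gamma^{-1}\log(1/\eps)\rceil$ iterates satisfy $r(x_n)>\eps D$.
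\end{remark}

Finally, we show that Theorem \ref{upper}(i) has no analogue for the cyclic algorithm or for exact cuts. Slow convergence of Haugazeau's method on a simple example was observed earlier in \cite[Section 7]{Pang}.

\begin{theorem}\label{planar}
Fix $\gamma\in(0,1/2]$. There is $c>0$ such that, for every sufficiently small $\eps>0$, each of the following methods satisfies $r(x_n)>\eps D$ for all $n\le c\eps^{-2}$ on a suitable consistent instance in $\mathbb R^2$:
\begin{itemize}
\item[(i)] the cyclic algorithm on two half-planes, with any parameters $\gamma_n\in[\gamma,1/2]$;
\item[(ii)] Algorithm \ref{alg} on three half-planes, with $\gamma_n^i=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\eta=5\eps$. Implied constants depend only on $\gamma$. In coordinates $(\alpha,\beta)$, let
\[
g_\pm=\eta(4-\alpha)\pm\beta,\qquad g_0=1-\alpha,\qquad x_0=(0,4\eta),
\]
and write $x_n=(\alpha_n,\beta_n)$. In (i) we use $g_+$ and $g_-$, in this order. In (ii) we use all three functions. The point $(4,0)$ is feasible, so $D\le5$. If $\alpha_n\le2$, then $r(x_n)\ge2\eta/\sqrt{1+\eta^2}>\eps D$. It thus suffices to show that $\alpha_n\le2$ during the first $\Omega(\eta^{-2})$ steps.

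In case (i), $W_1=H_0=\{g_+\le8\eta(1-\gamma_0)\}$, $\alpha_1=O(\eta^2)$ and $g_-(x_1)=8\eta\gamma_0(1-\eta^2)/(1+\eta^2)$. Since $x_0\in H_1\setminus W_1$ and $x_1\notin H_1$, the point $x_2$ lies on both boundary lines. Adding their equations gives $\alpha_2=4\gamma_0\gamma_1+O(\eta^2)$. In case (ii), only $g_0$ and $g_+$ are violated at $x_0$, and Lemma \ref{kkt} gives $x_1=(1,-3\eta)$. So at time $n=2$ in case (i), and $n=1$ in case (ii), we have $9\gamma^4\le R_n\le2$ and
\begin{equation}\label{strip}
\begin{array}{l}
\alpha_n\ge\gamma^2\ \text{ and }\ \max\{g_+(x_n),g_-(x_n)\}\le8\eta;\\
\text{in case (ii), also }\ \alpha_n\ge1\ \text{ and }\ \min\{g_+(x_n),g_-(x_n)\}=0.
\end{array}
\end{equation}

Suppose that \eqref{strip} holds at this or a later time $n$, and that $\alpha_n\le2$. Then $|\beta_n|\le8\eta$, and there is at most one cut. If there is none, $x_{n+1}=x_n$. Otherwise the cut comes from some $g\in\{g_+,g_-\}$, and its boundary has slope $\pm\eta$ and passes within $8\eta$ of $x_n$. The boundary of $W_n$ makes an angle $O(\eta)$ with the vertical. So the two lines meet at a point $z$ with $\|z-x_n\|=O(\eta)$, and
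\[
\|x_{n+1}-x_n\|^2\le R_{n+1}-R_n\le\|z-x_0\|^2-R_n=\|z-x_n\|^2=O(\eta^2).
\]
In particular $0<\alpha_{n+1}<3$. The cut excludes $x_n=P_{W_n}x_0$, so it is tight at $x_{n+1}$. Hence $0\le g(x_{n+1})\le8\eta$, with $g(x_{n+1})=0$ in case (ii). Since $g_++g_-=2\eta(4-\alpha)$, the conditions on $g_\pm$ in \eqref{strip} hold at time $n+1$. Moreover, $\alpha_{n+1}^2\ge R_{n+1}-144\eta^2\ge\gamma^4$. In case (ii), $x_1$ is the point of the trapezoid $\{g_+\ge0,\ g_-\ge0,\ 0\le\alpha\le1\}$ farthest from $x_0$, so $R_{n+1}>R_1$ forces $\alpha_{n+1}>1$.

Thus \eqref{strip} persists, and $R_n$ grows by $O(\eta^2)$ per step, as long as $\alpha_n\le2$. Since $\alpha_n>2$ requires $R_n>4$, this lasts for $\Omega(\eta^{-2})$ steps.
\end{proof}

\begin{remark}
Theorems \ref{upper} and \ref{lower} place the base of the exponential factor between $2^{1/4}$ and $2$, and we have not determined it. The proof of Lemma \ref{count} uses the fact that all cuts of an iteration have the same parameter. We do not know whether a suitable choice of different parameters $\gamma_n^i\in[\gamma,1/2]$ for different constraints can give a bound polynomial in $N$ and $\log(1/\eps)$.
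\end{remark}

\end{document}
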